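# Exact Rates of Relaxed Value Iteration for Finite Entropy-Regularized and Risk-Sensitive Multichain MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Rates of Value Iteration for average-reward MDPs are usually measured against a bias vector. Once a multichain MDP is entropy-regularized or made risk-sensitive, a bias need not exist. We prove that for every finite-state Bellman operator built from finitely many averages, maxima, minima and soft maxima, the $k$-th iterate is $kg+\nu\log k+O(1)$, with $\nu=0$ exactly when a bias exists. For Relaxed Value Iteration with a constant weight $\lambda\in(0,1)$, the Bellman error decays geometrically if $\nu=0$ and equals $\nu/((1-\lambda)k)+o(1/k)$ otherwise. In an entropy-regularized MDP, $\nu$ is the value of an explicit counting problem on end components. On every instance with $\nu\ne0$, no method that takes convex combinations of Bellman updates, with effective horizon tending to infinity, beats the order $1/k$, and Anchored Value Iteration loses a factor $\log k$. The constants depend on the instance. The growth law fails if soft minima are allowed together with soft maxima.

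## 1 Introduction

The theory of Value Iteration (VI) for finite average-reward MDPs rests on one fact. There are a gain $g$ and a bias $h$ such that the Bellman operator moves the half-line $h+tg$ along itself, and every orbit stays within bounded distance of it. Lee and Ryu (2025) turned this into multichain Bellman error rates: $O(1/\sqrt k)$ for Relaxed VI and $O(1/k)$ for Anchored VI. They also proved a lower bound of order $1/k$ for span methods, on instances whose size grows with $k$.

This fact fails for entropy-regularized and for risk-sensitive MDPs, already with two states. We show that a single logarithmic term repairs it. The same term gives the exact asymptotic Bellman error of Relaxed VI, with no assumption on the chain structure. The results also cover turn-based stochastic games, entropy games and polytopic robust models.

| Operators | Growth of the iterates | Source |
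|---|---|---|
| averages, max, min | $kg+O(1)$ | Kohlberg (1980) |
| one-player risk-sensitive | $kg+\nu\log k+O(1)$ | Sladký (1980), Zijm (1984), Bondarenko (2009) |
| definable | $kg+o(k)$ | Bolte et al. (2015) |
| averages, max, min, soft max | $kg+\nu\log k+O(1)$ | Theorem 1 |

*Table 1: Growth laws of VI. Theorem 2 gives the Bellman error for the class in the last row.*

### 1.1 Notation and preliminaries

The states are $1,\dots,n$. Vector inequalities are coordinatewise, $\|\cdot\|$ is the sup norm, and $\operatorname{sp}(V)=\max V-\min V$. A scalar added to a vector is added to every coordinate.

**Soft Bellman operators.** A *formula* is a finite binary tree. Its leaves are $V(s)+c$ with $c\in\mathbb R$, and each gate is one of
$$pa+(1-p)b,\qquad \max(a,b),\qquad \min(a,b),\qquad \tau\log\big(e^{a/\tau}+e^{b/\tau}\big).$$
The parameters $p\in(0,1)$ and $\tau>0$ may differ between gates. The last gate is the *soft maximum*, and max and min are the *hard* gates. To *freeze* a hard gate is to replace it by one of its inputs.

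A map $T:\mathbb R^n\to\mathbb R^n$ is a *soft Bellman operator* if every coordinate is a formula. Such a map is *topical*, meaning that it is monotone and $T(V+c)=TV+c$. Topical maps are nonexpansive.

**Examples.** Write $P_{sa}V=\sum_{s'}P(s'|s,a)V(s')$, and let all action sets be finite. An *entropy-regularized MDP* has
$$TV(s)=\tau\log\sum_{a\in\mathcal A(s)}\exp\big((r(s,a)+P_{sa}V)/\tau\big).\tag{1}$$
A *risk-sensitive MDP* (Howard and Matheson, 1972) takes the maximum or the minimum over $a$ of $r(s,a)+\tau\log P_{sa}e^{V/\tau}$. Up to the change $V\mapsto-V$, this covers both attitudes to risk.

Minimizing over a polytope of rows $P_{sa}$ stays within the class. The class also contains ordinary MDPs, turn-based stochastic games and, in logarithmic coordinates, entropy games.

**Methods.** Relaxed and Anchored VI are
$$V^k=\lambda_kV^{k-1}+(1-\lambda_k)TV^{k-1},\qquad\lambda_k\in[0,1],\tag{Rx-VI}$$
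$$V^k=\tfrac2{k+2}V^0+\tfrac k{k+2}TV^{k-1}.\tag{Anc-VI}$$
Standard VI is Rx-VI with $\lambda_k=0$.

An *averaging method* chooses $V^k$, possibly adaptively, as a convex combination of $V^0,TV^0,\dots,TV^{k-1}$. Its *effective horizon* $t_k$ is the same combination of $0,t_0+1,\dots,t_{k-1}+1$, where $t_0=0$. Always $t_k\le k$. For Rx-VI, $t_k=\sum_{i\le k}(1-\lambda_i)$, and for Anc-VI, $t_k=k/3$.

### 1.2 Prior works

**Multichain Value Iteration.** Schweitzer and Federgruen (1977, 1979) characterized convergence of VI in finite MDPs and proved that it is geometric when it occurs. Kohlberg (1980) obtained invariant half-lines for all piecewise affine nonexpansive maps. Zurek and Chen (2025) sharpened the multichain rates of Lee and Ryu (2025). Wang and Atia (2026) give planning guarantees for multichain robust MDPs in which a finite bias exists.

**Nonnegative matrices and entropy games.** Rothblum (1975) expressed the index of the Perron root through chains of basic classes. Sladký (1980) and Zijm (1984, 1987) extended the resulting growth laws, and finer expansions, to maxima of nonnegative linear maps. Bondarenko (2009) treated minima. These works use linearity in $e^V$, which fails for (1) when transitions are random.

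For entropy games, positional strategies optimal for the exponential growth rate are due to Asarin et al. (2016) and Akian et al. (2019). Allamigeon et al. (2022) bounded approximate eigenvectors of these games logarithmically in the accuracy.

**Nonlinear Perron–Frobenius theory.** Gaubert and Gunawardena (2004) gave a graph condition for a bias to exist. Assuming a fixed point, Lins (2023) proved linear rates for convergent iterations of piecewise affine maps and of analytic convex topical maps. Bolte et al. (2015) used o-minimality to prove that the gain exists, and we use the same tool. For concurrent stochastic games, which lie outside our class, Bewley and Kohlberg (1976) gave an expansion with remainder $O(\log k)$.

**Entropy regularization.** Neu et al. (2017) developed the average-reward theory under a unichain assumption. Biondi et al. (2014) studied when the maximal total entropy of a Markov process is bounded.

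### 1.3 Contribution

**Growth law.** Theorem 1 extends the bounded-remainder conclusion of Kohlberg's theorem to all soft Bellman operators. It also gives positional choices at the hard gates that lose only a constant over all horizons.

**Exact rate.** Theorem 2 shows that Rx-VI with a constant weight in $(0,1)$ has only two behaviors: geometric, or exactly of order $1/k$. To our knowledge, both theorems are new already for the multichain operator (1).

**The coefficient.** For (1), Theorem 3 computes $\nu$, extending Rothblum's index theorem to random transitions. It also extracts policies with error $O(1/k^2)$.

**Optimality on each instance.** When $\nu\ne0$, Theorems 4 and 5 show that Anc-VI loses a logarithm, while Rx-VI is order-optimal among averaging methods with $t_k\to\infty$.

The constants depend on the instance. Only Proposition 1 gives a fully explicit bound for finite $k$.

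## 2 Performance measures

**Fact 1** (Bolte et al., 2015, Theorem 3). *If a nonexpansive map $T$ on $\mathbb R^n$ is definable in an o-minimal structure, then $T^kV/k$ converges to a vector $g$ independent of $V$.*

This applies to soft Bellman operators, because the real exponential field is o-minimal (Wilkie, 1996). We call $g$ the *gain* and $TV-V-g$ the *Bellman error* at $V$. A *bias* is a vector $h$ with
$$T(h+tg)=h+(t+1)g+o(1)\qquad(t\to\infty).$$
For (1), let $g^\pi$ be the long-run average of the reward plus $\tau$ times the action entropy under a stationary policy $\pi$. The *policy error* is $g-g^\pi\ge0$.

**Example 1.** Let $\tau=1$ and let all rewards vanish. State 2 has one action and is absorbing. State 1 can stay or move to state 2. Then $TV=(\log(e^{V(1)}+e^{V(2)}),V(2))$ and $T^k0=(\log(k+1),0)$. The gain is zero and there is no bias.

## 3 Relaxed Value Iteration

The proofs for this section are in Appendices B and C.

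**Theorem 1.** *Let $T$ be a soft Bellman operator with gain $g$. There are a vector $\nu\ge0$ and a constant $C$, depending only on $T$, such that Rx-VI with any weights satisfies*
$$\big\|V^k-t_kg-\nu\log(1+t_k)\big\|\le\|V^0\|+C\qquad\text{for all }k\ge0.$$
*A bias exists if and only if $\nu=0$. Moreover, one can choose an input at every hard gate so that freezing any subset of the hard gates at these inputs leaves $g$ and $\nu$ unchanged.*

In particular, every finite risk-sensitive MDP has a stationary deterministic policy whose loss in certainty equivalent is bounded over all horizons. For two players we get the following.

**Corollary 1.** *Let $\Psi X(s)=\min_a\max_bM_{sab}X$, with finitely many nonzero nonnegative rows $M_{sab}$. Then $\Psi^k\mathbf 1(s)=\Theta(k^{m_s}\rho_s^k)$ for some $\rho_s>0$ and $m_s\in\{0,\dots,n-1\}$. Each player has a positional strategy that is optimal up to a constant factor for all horizons at once.*

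*Proof.* Apply Theorem 1 to $\log\circ\,\Psi\circ\exp$, freezing the gates of one player. Freezing the gates of both players gives an operator (1) with $\tau=1$ and deterministic transitions. By Theorem 3 below, its $\nu(s)$ is an integer less than $n$. ∎

**Theorem 2.** *Let $T$ be a soft Bellman operator. Run Rx-VI from any $V^0$ with a constant weight $\lambda\in(0,1)$, so that $t_k=(1-\lambda)k$. Then $V^k-t_kg-\nu\log k$ converges, and*
$$TV^k-V^k-g=\frac{\nu}{t_k}+o\Big(\frac1k\Big).$$
*If $\nu=0$, then $V^k-t_kg$ converges geometrically to a bias, and the Bellman error decays geometrically.*

The proof of Theorem 1 uses that a soft maximum lies above the maximum that it approximates. Soft minima err in the opposite direction, and the two cannot be mixed.

**Example 2.** Let
$$TV=\Big(V(1),\ -\log\big(e^{-V(1)}+e^{-V(2)}\big),\ \log\big(e^{V(2)}+e^{V(3)}\big)\Big).$$
Standard VI from $0$ gives $e^{-V^k(2)}=k+1$ and $e^{V^k(3)}=1+\sum_{j=1}^k1/j$. Hence $V^k(3)\sim\log\log k$.

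## 4 Entropy-regularized MDPs

In this section $T$ is given by (1). The proofs are in Appendix D.

An *end component* is a set of states, with a nonempty set of actions at each, that is closed and strongly connected under those actions. The maximal end components are disjoint, and we call them *components*. Their actions are *internal*. All other actions are *external*.

For a component $E$, let $T_E$ be (1) restricted to its states and internal actions. By Gaubert and Gunawardena (2004), there are $\rho_E\in\mathbb R$ and $h_E\in\mathbb R^E$ with $T_Eh_E=h_E+\rho_E$. Call $E$ *critical* if $g=\rho_E$ on $E$, so that staying in $E$ is gain-optimal. Call an action *gain-preserving* if $P_{sa}g=g(s)$.

Let $N(s)$ be the largest expected number of external actions played at states of critical components. The maximum is over policies that start at $s$ and use only gain-preserving actions.

**Theorem 3.** *For a finite entropy-regularized MDP with temperature $\tau$, the following hold.*

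*(a) $\nu=\tau N$.*

*(b) Run Rx-VI with a constant weight in $(0,1)$. For large $k$, let $\pi_k$ be the softmax policy at $V^k$, with all actions of probability below $k^{-1/2}$ deleted and the rest renormalized. Then $\|g-g^{\pi_k}\|=O(1/k^2)$.*

Informally, an exit from a critical component costs no gain and can be taken at any of about $k$ times. That choice is worth $\log k$ units of entropy.

Thus $\nu\neq0$ signals a tie between staying and leaving, as can happen when a model contains several copies of one component. Changing the rewards by $\delta$ changes $V^k$ by at most $k\delta$. So near a tie, the same growth law holds for $k\le1/\delta$. The next bound involves no gap between gains.

**Proposition 1.** *Suppose the rewards lie in $[0,1]$ and each state has at most $A$ actions. Let $H=\max_E\operatorname{sp}(h_E)$, and let $D(s)$ be the largest expected number of external actions played from $s$. A gain-optimal stationary policy exists, and if its bias has span $B$, then for all $k\ge1$,*
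$$-B\le T^k0-kg\le H+\tau+\big(1+H+\tau\log(Ak)\big)D.$$

## 5 Anchored Value Iteration

Anchoring pulls the iterate toward $V^0$ with strength about $2/k$. Without a bias, it pulls against a displacement of $\nu\log k$, and the $O(1/k)$ rate is lost. The proof is in Appendix E.

**Theorem 4.** *For every soft Bellman operator and every $V^0$, Anc-VI satisfies*
$$2\|\nu\|\le\limsup_{k\to\infty}\frac{k}{\log k}\,\big\|TV^k-V^k-g\big\|<\infty.$$

## 6 Complexity lower bound

**Theorem 5.** *Let $T$ be a soft Bellman operator with $\nu\ne0$, and fix $V^0$. There are $c>0$ and $t_*\ge0$ such that every averaging method satisfies*
$$\big\|TV^k-V^k-g\big\|\ge\frac c{1+t_k}\ge\frac c{1+k}\qquad\text{whenever }t_k\ge t_*.$$
*If $T$ has no min gate, one can take $t_*=0$.*

The proof is in Appendix E.

**Discussion.** Averaging methods form a smaller class than the span methods of Lee and Ryu (2025), since they cannot extrapolate. In exchange, Theorem 5 holds on each fixed instance without a bias, including the two-state Example 1. By Theorem 2, Rx-VI attains this order.

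## 7 Conclusion

For finite soft Bellman operators, one vector $\nu$ decides whether a bias exists. It gives the whole unbounded correction to linear growth and the leading Bellman error of Rx-VI with a constant weight. We leave open explicit bounds on when the asymptotic regime of Theorem 2 begins. We also leave open the exact Bellman error when soft maxima and soft minima are combined, as in risk-averse control with entropy regularization.

## A Preliminaries

The positive constants $c$ and $C$ may change from line to line. A *subsolution* of a map $G$ is a vector $u$ with $Gu\ge u$, and a *supersolution* satisfies $Gu\le u$. The Jacobian of a smooth topical map is a stochastic matrix.

### A.1 Tame functions

Call a subset of $\mathbb R^m$ *tame* if its image under the coordinatewise exponential is definable in the real field with all real power functions. Graphs of formulas and of affine maps are tame. This structure is o-minimal and polynomially bounded (Miller, 1994). We use the following standard consequences (see also van den Dries, 1998).

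**Fact 2.** *Tame sets are closed under first-order definitions, and every tame family of nonempty sets has a tame selection. A tame real function $\phi(\varepsilon)$ is $C^1$ and of constant sign for small $\varepsilon>0$. For some $a,b\in\mathbb R$, as $\varepsilon\downarrow0$,*
$$\phi(\varepsilon)=a\log(1/\varepsilon)+b+o(1),\qquad\varepsilon\phi'(\varepsilon)\to-a.$$

Indeed, $e^\phi$ is a positive definable function of $\sigma=e^\varepsilon-1$, so it is asymptotic to $e^b\sigma^{-a}$. Its logarithmic derivative times $\sigma$ is definable and therefore has a limit. By l'Hôpital's rule, this limit is $-a$.

### A.2 Pruning a formula

Fix $v\in\mathbb R^n$. The *slope* $\hat f(v)$ of a formula $f$ is its value at $v$ after deleting the leaf constants and replacing soft maxima by maxima.

The *pruned formula* $f_v$ is obtained by modifying each non-average gate whose inputs have different slopes. At a min, keep only the input of smaller slope. At a max or soft max, keep only the input of larger slope. Put
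$$e_f(t,y)=f(y+tv)-t\hat f(v)-f_v(y).$$
For an operator $T$, define $\hat T(v)$ and $T_v$ coordinatewise.

**Lemma 1.** *There are $c,C>0$ such that for $t\ge C$, $\|y\|\le ct$ and $|\delta|\le1$:*

*(i) $0\le e_f(t,y)\le Ce^{-ct}$;*

*(ii) $|e_f(t+\delta,y)-e_f(t,y)|\le Ce^{-ct}|\delta|$.*

*(iii) If $f$ has no hard gate, then either $e_f\equiv0$, or $e_f(t,y)=e^{-\beta t}(w(y)+o(1))$ locally uniformly in $y$, with $\beta>0$ and $w$ positive and continuous.*

*Proof.* We use induction on the tree. Leaves have $e_f=0$.

At an average, or at a gate whose inputs have equal slopes, the term $t\hat f(v)$ factors out. Then (i) and (ii) follow because the gate is monotone and nonexpansive. If the gate is smooth, $e_f$ is a combination of the two input remainders, with coefficients tending to positive continuous functions of $y$. This gives (iii).

At any other gate, the inputs differ by at least a positive multiple of $t$ once $c$ is small. A hard gate then equals its retained input. A soft maximum equals its retained input plus $\tau\log(1+e^{-\Delta/\tau})$, where $\Delta$ is the difference of the inputs. This term is positive. It and its Lipschitz constant in $t$ are exponentially small, and it has the form in (iii). Sums of terms of that form have that form. ∎

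### A.3 Stochastic matrices

**Lemma 2.** *Let $Q$ be stochastic, with entries at least $p\in(0,1]$ on the edges of a digraph. Put $K=np^{-n}$ and let $\varepsilon>0$. Suppose that $Qw\ge w-\varepsilon$ on the set $X=\{s:w(s)>\max w-K\varepsilon\}$. Then $X$ contains every state reachable from a maximizer of $w$.*

*Proof.* Let $\bar w=\max w-w\ge0$. An edge $s\to s'$ with $s\in X$ gives $p\,\bar w(s')\le\bar w(s)+\varepsilon$. Along a path of length less than $n$ from a maximizer, induction gives $\bar w\le\varepsilon\sum_{i=1}^{n-1}p^{-i}<K\varepsilon$. ∎

**Lemma 3.** *Let $\Phi$ be smooth, convex and topical, with $\Phi h=h$. Suppose its Jacobian is everywhere positive on the edges of a strongly connected digraph. There is a positive probability vector $\mu$ such that, for $y$ of bounded span,*
$$\operatorname{sp}(y-h)=O(\|\Phi y-y\|),\qquad 0\le\mu^\top(\Phi y-y)=O(\|\Phi y-y\|^2).$$

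*Proof.* We have $\Phi y-y=(Q-I)(y-h)$, where $Q$ is the average Jacobian on the segment from $h$ to $y$. Lemma 2 gives the first bound. Let $\mu$ be stationary for $\Phi'(h)$. The convex function $\mu^\top(\Phi y-y)$ vanishes to first order at $h$ and is unchanged by adding constants to $y$. Taylor's theorem gives the second bound. ∎

## B Omitted proof of Theorem 1

**Removing the gain.** Apply Lemma 1 with $v=g$ to the orbit $T^k0=kg+o(k)$. This gives $\hat T(g)=g$. Define the soft Bellman operator $F=T_g-g$. For $t\ge C$ and $\|y\|\le ct$,
$$0\le T(y+tg)-(t+1)g-Fy\le Ce^{-ct}.\tag{2}$$
Thus $T^k0-kg$ is an orbit of $F$ up to summable errors, and so $F^k0=o(k)$. By (2), the biases of $T$ are exactly the fixed points of $F$.

**An exact subsolution.** Given $\varepsilon>0$, take $m$ with $\|F^m0\|\le m\varepsilon$. As in Gaubert and Gunawardena (2004), the vector $u=\max_{0\le j<m}(F^j0+j\varepsilon)$ satisfies $Fu\ge u-\varepsilon$. Likewise, $z=\min_{0\le j<m}(F^j0-j\varepsilon)$ satisfies $Fz\le z+\varepsilon$.

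By Fact 2, we can select solutions of $Fu\ge u-\varepsilon$ of the form $u=Lv+b+o(1)$, where $L=\log(1/\varepsilon)$. If $f$ is coordinate $s$ of $F$, Lemma 1 gives
$$L\hat f(v)+f_v(b)\ge Lv(s)+b(s)-o(1).$$
Apart from the $o(1)$, both sides are affine in $L$. So the inequality holds without the $o(1)$ for large $L$. Since $e_f\ge0$, the vector $h_0=b+Lv$ satisfies $Fh_0\ge h_0$ for a large fixed $L$.

**An obstacle problem.** The set $\{z\ge h_0:Fz\le z+\varepsilon\}$ is nonempty and closed under infima. Let $z(\varepsilon)$ be its least element. This function is tame and nonincreasing, so
$$z(\varepsilon)=\nu\log(1/\varepsilon)+O(1),\qquad\varepsilon z'(\varepsilon)\to-\nu,\tag{3}$$
for some $\nu\ge0$. This defines $\nu$.

The vector $\max(h_0,Fz-\varepsilon)$ lies in the same set and is at most $z=z(\varepsilon)$. Hence it equals $z$. By Fact 2, the contact set $\{s:z(\varepsilon)(s)=h_0(s)\}$ is constant for $\varepsilon\le\varepsilon_1$, for some $\varepsilon_1>0$. It is nonempty, since otherwise $z$ could be lowered by a constant. So $\nu$ has a zero coordinate.

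On the contact set, $Fz\ge Fh_0\ge h_0=z$. Therefore
$$0\le Fz(\varepsilon)-z(\varepsilon)\le\varepsilon,\quad\text{with equality on the right off the contact set.}\tag{4}$$

**Barriers.** For $\eta\in[0,1]$, write $T^{[\eta]}=(1-\eta)I+\eta T$, and similarly $F^{[\eta]}$.

Let $M=\|\nu\|+1$ and $\psi(t)=z(M/t)$. For large $t$, (3) gives $\psi'(t)\le M/t$, and $\psi'=0$ on the contact set. By (4), $\psi(t+\eta)\le F^{[\eta]}\psi(t)$.

Let $\phi(t)=\inf_{0<\varepsilon\le\varepsilon_1}(z(\varepsilon)+t\varepsilon)$, taken coordinatewise. It is concave, and (3) gives $\phi(t)=\nu\log t+O(1)$. For each $\varepsilon\le\varepsilon_1$, monotonicity and (4) give $F^{[\eta]}\phi(t)\le z(\varepsilon)+(t+\eta)\varepsilon$. Hence $F^{[\eta]}\phi(t)\le\phi(t+\eta)$.

With $c$ and $C$ from (2), choose $C_1$ such that $C_1(1-e^{-c\eta})\ge C\eta$ on $[0,1]$. Put
$$\underline x(t)=tg+\psi(t),\qquad\bar x(t)=tg+\phi(t)-C_1e^{-ct}.$$
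By (2), there is $t_\circ$ such that for $t\ge t_\circ$ and $\eta\in[0,1]$,
$$\underline x(t+\eta)\le T^{[\eta]}\underline x(t),\qquad T^{[\eta]}\bar x(t)\le\bar x(t+\eta).\tag{5}$$
Induction now gives
$$\underline x(t_\circ+t_k)-\|V^0-\underline x(t_\circ)\|\le V^k\le\bar x(t_\circ+t_k)+\|V^0-\bar x(t_\circ)\|.$$
Both barriers equal $tg+\nu\log t+O(1)$, which proves the bound.

**Existence of a bias.** If $F$ has a fixed point, a translate of it bounds $z(\varepsilon)$ from above, so $\nu=0$. If $\nu=0$, then $z(\varepsilon)$ converges as $\varepsilon\downarrow0$. By (4), its limit is a fixed point.

**Freezing.** At each hard gate of $T$, choose an input with the same $g$-slope as the gate. At the hard gates that survive in $F$, choose an input that attains the extremum in $F$ at $z(\varepsilon)$ for all small $\varepsilon$. Fact 2 makes this possible.

Freezing any subset of these gates changes no slope, so (2) holds for the frozen operators. It also leaves $Fz(\varepsilon)$ unchanged for small $\varepsilon$. The proof of (5) therefore applies to the frozen operator with the same curve $z$, and gives the same $g$ and $\nu$. ∎

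## C Omitted proof of Theorem 2

### C.1 Distance to the subsolutions

A *class* of a digraph is a minimal nonempty set of vertices with no outgoing edge. Let $G$ be topical and let $U$ be a closed ball. Call $(G,U)$ *$(p,\gamma)$-regular* if for all $x,u\in U$ there are a smooth topical map $\tilde G$ and a digraph on the states such that:

- (R1) $\tilde Gx\ge Gx$ and $\tilde Gu\le Gu$.
- (R2) On $U$, the Jacobian of $\tilde G$ is at least $p$ on every edge.
- (R3) For every $v\in U$ and every class $E$, the restriction of $\tilde Gv-v$ to $E$ lies in neither $[-\gamma,0)^E$ nor $(0,\gamma]^E$.

For a soft Bellman operator, we obtain $\tilde G$ by freezing each max at its larger input at $x$ and each min at its smaller input at $u$. Then (R1) follows by induction on the tree.

The definition is invariant under the reflection $G\mapsto-G(-\,\cdot\,)$, $U\mapsto-U$. So the next two lemmas have mirror versions for supersolutions. Put $K=np^{-n}$ and $\varepsilon_0=\gamma/(K+1)$.

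**Lemma 4.** *Let $(G,U)$ be $(p,\gamma)$-regular and $0<\varepsilon\le\varepsilon_0$. Suppose that $Gx\ge x-\varepsilon$ and that $U$ contains the ball of radius $K\varepsilon$ about $x$. Then $G$ has a subsolution between $x-K\varepsilon$ and $x$.*

*Proof.* For $\eta\in(0,1]$, let $u_\eta$ be the fixed point of the contraction $u\mapsto\min(x,(1-\eta)Gu+\eta x)$. It is continuous in $\eta$, and $u_1=x$.

Suppose that for some $u=u_\eta$, the vector $w=x-u\ge0$ has maximum exactly $K\varepsilon$. Take $\tilde G$ for the pair $x,u$, and let $Q$ be its average Jacobian between them. Wherever $w>0$, we have $(1-\eta)(Gu-u)=-\eta w<0$. There, by (R1),
$$\tilde Gu<u,\qquad Qw=\tilde Gx-\tilde Gu\ge w-\varepsilon.$$
By Lemma 2, $w>0$ on some class $E$. On $E$,
$$0>\tilde Gu-u\ge\tilde Gx-K\varepsilon-x\ge-(K+1)\varepsilon\ge-\gamma,$$
which contradicts (R3).

Thus $\|x-u_\eta\|<K\varepsilon$ for all $\eta$. Any cluster point $u$ as $\eta\downarrow0$ satisfies $u=\min(x,Gu)\le Gu$. ∎

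Suppose $G$ has a subsolution. Let $\Pi y$ be the greatest subsolution below $y$, and put $d(y)=\|y-\Pi y\|$. The map $\Pi$ is topical, so $d$ is 2-Lipschitz. Since $G\Pi y$ is a subsolution below $Gy$,
$$\Pi Gy\ge G\Pi y\ge\Pi y,\qquad d(Gy)\le d(y),\qquad Gy-y\ge-d(y).\tag{6}$$

**Lemma 5.** *Let $(G,U)$ be $(p,\gamma)$-regular, where $G$ has a subsolution and $G=\lambda I+(1-\lambda)G_0$ with $G_0$ topical and $\lambda\in(0,1)$. Put $q=1/(2K+2/\lambda)$. If $U$ contains the balls of radius $2d(y)$ about $y,Gy,\dots,G^ny$, then*
$$d(G^ny)\le d(y)-q^n\min(d(y),\varepsilon_0).$$

*Proof.* We may assume $d=d(y)>0$. Let $y_j=G^jy$, $u_j=\Pi y_j$ and $e_j=d-(y_j-u_j)\ge0$. By (6),
$$y_{j+1}-u_{j+1}\le Gy_j-Gu_j\le\lambda(y_j-u_j)+(1-\lambda)d,$$
so $e_{j+1}\ge\lambda e_j$. Since $u_{j+1}\ge u_j$, we also have $y_{j+1}-y_j\ge-e_{j+1}$.

Put $\delta_j=q^j\min(d,\varepsilon_0)$ and $X_j=\{s:e_j(s)<\delta_j\}$. On $X_{j+1}$ we have $e_j<q\delta_j/\lambda$, so $X_{j+1}\subseteq X_j$.

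Suppose $X_{j+1}=X_j\ne\emptyset$ for some $j<n$. Consider
$$x=\max(u_j,\ y_j-d+\delta_j)=u_j+\max(0,\ \delta_j-e_j)\le y_j.$$
Off $X_j$, we have $Gx\ge Gu_j\ge x$. On $X_j$, we have $Gx\ge y_{j+1}-d+\delta_j\ge x-\delta_{j+1}$. Lemma 4 gives $u_j=\Pi y_j\ge\Pi x\ge x-Kq\delta_j$. On $X_j$, this means
$$\delta_j\le e_j+Kq\delta_j<(1/\lambda+K)q\delta_j=\delta_j/2,$$
a contradiction.

So the sets $X_j$ decrease strictly until they are empty. Hence $X_n=\emptyset$, which is the claim. ∎

**Lemma 6.** *Let $G=\lambda I+(1-\lambda)G_0$, where $G_0$ is a soft Bellman operator and $\lambda\in(0,1)$. A bounded sequence with $y_{k+1}=Gy_k+O(e^{-ck})$ converges geometrically to a fixed point of $G$.*

*Proof.* The coordinatewise $\limsup$ of $y_k$ is a subsolution, and the $\liminf$ is a supersolution. Take a ball $U$ large enough for Lemma 5 to apply at every $y_k$.

Consider a map $\tilde G$ obtained by freezing all hard gates. Draw an edge $s\to s'$ when $V(s')$ occurs in its coordinate $s$. Then (R2) holds for some $p$, by compactness.

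On a class $E$, the map $\tilde G$ depends only on the coordinates in $E$. The limit $\lim_jj^{-1}\max_E\tilde G^j0$ exists by subadditivity. For every $v$, it lies between the minimum and the maximum of $\tilde Gv-v$ on $E$. There are finitely many such limits. So (R3) holds when $\gamma$ is smaller than the absolute value of every nonzero one.

Lemma 5 now gives
$$d(y_{k+n})\le d(y_k)-q^n\min(d(y_k),\varepsilon_0)+O(e^{-ck}).$$
Hence $d(y_k)$ decays geometrically. By (6) and its mirror version, so does $\|Gy_k-y_k\|$. ∎

### C.2 Convergence of the iterates

Put $S=\lambda I+(1-\lambda)F$ and $y_k=V^k-t_kg$. By Theorem 1 and (2),
$$y_k=\nu\log k+O(1),\qquad y_{k+1}=Sy_k+O(e^{-ck}),$$
$$TV^k-V^k-g=\frac{Sy_k-y_k}{1-\lambda}+O(e^{-ck}).\tag{7}$$
If $\nu=0$, Lemma 6 completes the proof. Assume from now on that $\nu\ne0$. By (3) and (4), $\hat S(\nu)=\nu$.

Let $Z=\{s:\nu(s)=0\}$, which is nonempty. All $\nu$-slopes are nonnegative. So the retained inputs of a gate of slope zero have slope zero, and among such gates only a min can discard an input. Consequently, for bounded $y$ and large $t$, we have $S(y+t\nu)=S_\nu y$ exactly on $Z$, and this depends only on $y|_Z$. By Lemma 6, $y_k|_Z$ converges to a fixed point $b$ of $S_\nu|_Z$.

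For small $\varepsilon$, consider the monotone map that sends $x$ to $b$ on $Z$ and to $Sx-\varepsilon\nu$ off $Z$. Put $a_1=\min_{s\notin Z}\nu(s)/(1-\lambda)$ and $a_2=\|\nu\|/(1-\lambda)$. The contact set lies in $Z$. So by (4), for a large fixed $C$, this map preserves the order interval
$$[\,z(a_2\varepsilon)-C,\ z(a_1\varepsilon)+C\,].$$
Its least fixed point $x(\varepsilon)$ in this interval is tame. By Fact 2, (3) and the previous paragraph, there is $h$ such that
$$Sx(\varepsilon)=x(\varepsilon)+\varepsilon\nu,\qquad x(\varepsilon)=\nu\log(1/\varepsilon)+h+o(1),\qquad\varepsilon x'(\varepsilon)\to-\nu.\tag{8}$$

Fix $a\in(0,1)$ and put $x_k=x(a/k)$. Then $x_{k+1}-x_k=\nu/k+o(1/k)$. So for large $k$, $Sx_k\le x_{k+1}-2c/k$ off $Z$. On $Z$, we have $y_k-x_k\to0$. Therefore $m_k=\max(y_k-x_k)$ satisfies
$$m_{k+1}\le\max\big(m_k-c/k,\ o(1)\big).$$
The harmonic series diverges, so $\limsup m_k\le0$. Thus $\limsup(y_k-\nu\log k)\le h+\nu\log(1/a)$.

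The same argument with $a>1$ bounds the $\liminf$ from below. Letting $a\to1$ gives
$$y_k-\nu\log k\to h.\tag{9}$$

### C.3 The Bellman error

Freeze every hard gate of $S$ at an input with the same $\nu$-slope as the gate. Call the resulting finitely many maps $\tilde S$ *compatible*. Give each the digraph with an edge $s\to s'$ when $V(s')$ occurs in coordinate $s$ of the pruned map $\tilde S_\nu$. Each $\nu(s)$ is a convex combination, with positive weights, of the values of $\nu$ at the successors of $s$. So $\nu$ has a constant value $\nu_E$ on each class $E$.

**Lemma 7.** *For each compatible $\tilde S$ and each class $E$, at most one real number $a$ has the following property. There are points $v_k$, along a subsequence, with $v_k-\nu\log k\to h$ and $k(\tilde Sv_k-v_k)\to a$ at every state of $E$.*

*Proof.* Let $\Phi=\tilde S_\nu|_E$, which is smooth, convex and topical. Put $w_k=(v_k-\nu\log k)|_E$. By Lemma 1(i),
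$$\Phi w_k-w_k+e_k=a/k+o(1/k),\qquad 0\le e_k\to0.$$
So $h|_E$ is a fixed point of $\Phi$, and Lemma 3 applies.

Since $\mu^\top(\Phi w_k-w_k)\ge0$ and $\mu>0$, we get $e_k=O(1/k)$. Then $\Phi w_k-w_k=O(1/k)$, so $\mu^\top(\Phi w_k-w_k)=O(1/k^2)$. Thus $a=\lim k\mu^\top e_k$.

By Lemma 1(iii), each coordinate of $e_k$ is either zero or $k^{-\beta}(w(h)+o(1))$, with $\beta$ and $w$ independent of the sequence. This determines $a$. ∎

Choose $\theta>0$ such that no $\nu_E\pm\theta$ is one of these finitely many numbers. Put
$$b_k=(\nu-\theta)/k,\qquad G_k=S-b_k.$$
Let $U_k$ be the ball of radius $\gamma_0$ about $h+\nu\log k$. We claim that $(G_k,U_k)$ is $(p,\gamma_0/k)$-regular for all large $k$, with $p$ and $\gamma_0$ independent of $k$.

- For (R1), Lemma 1 shows that the frozen maps chosen at points of $U_k$ are compatible.
- For (R2), an unpruned soft maximum has inputs at bounded distance on $U_k$. A pruned one gives weight at least $1/2$ to its retained input. Averages have fixed positive weights.
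- For (R3), if $\gamma_0$ is small and $k$ is large, then $\tilde Sv-v-b_k$ has norm greater than $\gamma_0/k$ on $E$ for all $v\in U_k$. Otherwise, letting $\gamma_0\to0$ would show that $\nu_E-\theta$ has the property in Lemma 7.

Let $\Pi_k$ and $d_k$ be the maps of Section C.1 for $G_k$, and put $\Delta_k=d_k(y_k)$. By (8), $G_kx(1/k)=x(1/k)+\theta/k$, so $x(1/k)$ is a subsolution. By (9), $\Delta_k=o(1)$, and the points $G_k^jy_k$ with $j\le n$ are within $o(1)$ of the center of $U_k$. Lemma 5 gives
$$d_k(G_k^ny_k)\le\Delta_k-q^n\min(\Delta_k,c/k).$$

By Lemma 1(ii), $S(v+jb_k)=Sv+jb_k+o(1/k)$, uniformly for $v\in U_k$ and $j\le n$. This has two consequences. First,
$$y_{k+n}=G_k^ny_k+nb_k+o(1/k).$$
Second, since $b_{k+n}-b_k=O(1/k^2)$, the point $u=\Pi_kG_k^ny_k+nb_k$ satisfies $G_{k+n}u\ge u-o(1/k)$. By Lemma 4, $u$ is within $o(1/k)$ of a subsolution of $G_{k+n}$. Together these give
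$$\Delta_{k+n}\le\Delta_k-q^n\min(\Delta_k,c/k)+o(1/k).$$

Fix $\delta\in(0,c)$ and a residue class of $k$ modulo $n$, and take $k$ large. While $\Delta_k>\delta/k$, each step lowers it by at least $q^n\delta/(2k)$, so this cannot last forever. Once $\Delta_k\le\delta/k$,
$$\Delta_{k+n}\le(1-q^n)\delta/k+o(1/k)\le\delta/(k+n).$$
Hence $k\Delta_k\to0$. By (6), $\liminf k(Sy_k-y_k)\ge\nu-\theta$.

The mirror argument with $b_k=(\nu+\theta)/k$ gives $\limsup k(Sy_k-y_k)\le\nu+\theta$. Letting $\theta\downarrow0$ and using (7) completes the proof. ∎

## D Omitted proofs for Section 4

The identity $\hat T(g)=g$ says that $g(s)=\max_aP_{sa}g$. By the minimum principle, any function with $f(s)\ge P_{sa}f$ for all internal actions is constant on each component. So $g$ is constant on components, and internal actions are gain-preserving. Since $T\ge T_E$ on $E$, we have $\rho_E\le g$ there. The operator $F$ is (1) restricted to the gain-preserving actions, with rewards $r(s,a)-g(s)$.

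Let $\chi_{sa}=1$ for external actions at states of critical components, and $\chi_{sa}=0$ otherwise. Recurrent classes of stationary policies use only internal actions, so $D$ and $N$ are finite (de Alfaro, 1997). By positive dynamic programming (Puterman, 1994, Chapter 7), $N$ is the least nonnegative function with
$$N(s)\ge\chi_{sa}+P_{sa}N\qquad\text{for all gain-preserving }a.\tag{10}$$
Similarly, $D(s)\ge1+P_{sa}D$ for external actions, and $D(s)\ge P_{sa}D$ for internal ones. Both $D$ and $N$ are constant on components.

Let $\bar h$ equal $h_E-\min h_E$ on each component $E$ and zero elsewhere. For a vector $z$, define the weights
$$\omega_{sa}(z)=\exp\big((r(s,a)-g(s)+P_{sa}z-z(s))/\tau\big).$$
If $z-\bar h$ is constant on $E$, the internal weights at $s\in E$ sum to $e^{(\rho_E-g(s))/\tau}$.

**Proof of Theorem 3(a).** Take $z=\bar h+LD+\tau N\log k$. Every external gain-preserving action has weight at most $Ce^{-L/\tau}k^{-\chi_{sa}}$. For a large fixed $L$, the gain-preserving weights therefore sum to at most $1+1/k$ on critical components and at most $1$ elsewhere. So $Fz\le z+\tau/k$. Minimality gives $z(\tau/k)\le z+C$, and hence $\nu\le\tau N$.

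Conversely, put $y=z(\varepsilon)$. By (3) and (4), the softmax probability under $F$ of a gain-preserving action at $y$ is
$$\Theta\big(\varepsilon^{(\nu(s)-P_{sa}\nu)/\tau}\big).$$
Thus $\nu(s)\ge P_{sa}\nu$, so $\nu$ is constant on components.

On a critical component $E$, let $\xi(s)$ be the total probability of the external actions. Then
$$\varepsilon\ge Fy-y=(T_Ey-\rho_E-y)-\tau\log(1-\xi).$$
Averaging against the vector $\mu$ of Lemma 3 for $T_E-\rho_E$ gives $\xi=O(\varepsilon)$. So $\nu/\tau$ satisfies (10), and $\nu\ge\tau N$. ∎

**Proof of Theorem 3(b).** By Theorem 2, an action that is not gain-preserving has exponentially small probability at $V^k$. A gain-preserving action has probability $\Theta(k^{-(N(s)-P_{sa}N)})$. So for large $k$, the policy $\pi_k$ uses only gain-preserving actions. It uses every internal action, and no external action in a critical component. Its recurrent classes are therefore whole components.

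Let $E$ be noncritical. At a maximizer of $V^k-h_E$ on $E$, we have $T_EV^k-V^k\le\rho_E$. The total internal probability there is at most $e^{(\rho_E-g(s)+o(1))/\tau}$, which stays away from $1$. So some external action survives the deletion, and $E$ is not recurrent.

Since $\pi_k$ preserves $g$, its policy error is an average of its errors on critical components. On such a component $E$, Theorem 2 and the $O(1/k)$ external probabilities give $T_EV^k-V^k-\rho_E=O(1/k)$. By Lemma 3, $\operatorname{sp}(V^k|_E-h_E)=O(1/k)$. So $\pi_k$ is within $O(1/k)$ of the softmax policy $\pi_E$ of $T_E$ at $h_E$.

Average the identity $r(s,a)+P_{sa}h_E-h_E(s)-\rho_E=\tau\log\pi_E(a|s)$ under the stationary law of $\pi_k$. This shows that $\rho_E-g^{\pi_k}$ is $\tau$ times an average of $\mathrm{KL}(\pi_k(\cdot|s)\,\|\,\pi_E(\cdot|s))$. As $\pi_E$ is positive on internal actions, this is $O(1/k^2)$. ∎

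**Proof of Proposition 1.** For one large $k$, replace $\pi_k$ by $\pi_E$ on each critical component. The result is a gain-optimal stationary policy. Evaluating any such policy over $k$ steps gives the lower bound.

For the upper bound, take $z=\bar h+LD\ge0$ with $L=1+H+\tau\log(Ak)$. Since $g\ge0$, each external action has weight at most $1/(Ak)$. The internal weights sum to at most $1$. As $P_{sa}g\le g(s)$,
$$T(z+tg)\le z+(t+1)g+\tau/k\qquad\text{for all }t\ge0.$$
Hence $T^k0\le T^kz\le z+kg+\tau$. ∎

## E Omitted proofs for Sections 5 and 6

Consider any averaging method and put $y_k=V^k-t_kg$. The barrier $\bar x$ is concave, and $T\bar x(t)\le\bar x(t+1)$ by (5). Jensen's inequality and induction give $V^k\le\bar x(t_\circ+t_k)+C$.

By (2), $T(h_0+tg)\ge h_0+(t+1)g$ for large $t$. The same induction applies to this affine lower barrier. Therefore
$$-C\le y_k\le\nu\log(1+t_k)+C,\tag{11}$$
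where $C$ depends only on $T$ and $V^0$.

Write $R_k=TV^k-V^k-g$. By (2) and (11), there is $t_*$ such that $Fy_k-y_k\le R_k$ whenever $t_k\ge t_*$. If $T$ has no min gate, pruning can only lower a formula, so this holds with $t_*=0$. By the minimality of $z(\varepsilon)$,
$$y_k\ge z(\varepsilon)-C\qquad\text{if }t_k\ge t_*,\ \varepsilon>0\text{ and }\|R_k\|\le\varepsilon.\tag{12}$$

**Proof of Theorem 5.** Combine (3), (11) and (12) at a state where $\nu>0$. Every $\varepsilon\in(0,\varepsilon_1]$ with $\varepsilon\ge\|R_k\|$ then satisfies $\log(1/\varepsilon)\le\log(1+t_k)+C$. This gives the claim. ∎

**Proof of Theorem 4.** By (2) and (11),
$$y_{k+1}=\tfrac2{k+3}V^0+\tfrac{k+1}{k+3}Fy_k+O(e^{-ck}),\qquad y_k=O(\log k).$$
Subtracting consecutive equations, as in Sabach and Shtern (2017), gives
$$(k+1)(k+2)\|y_{k+1}-y_k\|\le k(k+1)\|y_k-y_{k-1}\|+O(\log k).$$
Thus $\|y_{k+1}-y_k\|=O(\log k/k)$. Since
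$$R_k=y_{k+1}-y_k+\tfrac2{k+3}(Fy_k-V^0)+O(e^{-ck}),$$
the $\limsup$ is finite.

Now suppose that $\|R_k\|\le a\log k/k$ for all large $k$, where $a>0$. Telescoping Anc-VI gives the identity
$$(k+1)(k+2)(y_k-V^0)=\sum_{j<k}(j+1)(j+2)R_j.$$
So $\|y_k\|\le(a/2+o(1))\log k$. On the other hand, (12) with $\varepsilon=a\log k/k$ gives $y_k\ge\nu\log k-O(\log\log k)$. Hence $a\ge2\|\nu\|$. ∎
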